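# Short Schedules with Little Congestion: Exact Approximation Thresholds for Rerouting Acyclic Flow Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how to move unsplittable flows from old paths to new paths in few asynchronous rounds and with little transient congestion. We assume that the two paths of each flow have an acyclic union. We count the rounds in which traffic moves; installing and removing rules takes at most two more. Every schedule is within a factor 2 of the optimal congestion. We determine exactly how much of this factor a polynomial-time algorithm can save, assuming P ≠ NP.

For every $\ell\ge2$ and an unbounded number of flows, the best approximation ratio for the congestion of $\ell$-round schedules is $2-1/\ell$. If the algorithm may use any number of rounds to compete with the best $\ell$-round schedule, the best ratio is $2-2/(\ell+1)$.

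For $k\ge3$ flows that admit a congestion-free schedule, the least congestion that can be guaranteed is $2-1/(k-1)$, and it is $2-1/\lceil k/2\rceil$ for unit demands. A greedy algorithm attains both values with no more rounds than the shortest congestion-free schedule. All lower bounds hold on planar networks.

## 1 Introduction

The controller of a software-defined network reroutes traffic by sending new forwarding rules to the switches. The switches apply these rules in an unpredictable order, so the controller works in *rounds* and waits for each round to finish. Rounds take time. However, a round that does too much can bring new flows onto a link before the old flows have left.

Amiri, Dudycz, Parham, Schmid and Wiederrecht [1] asked for shortest congestion-free schedules when the old and new path of each flow form an acyclic graph. They solved the problem for two flows and proved that feasibility is NP-hard for six. Ceylan, Chatterjee, Schmid and Svoboda [8] lowered six to three.

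Beyond two flows, an efficient algorithm must therefore accept some overload. A factor 2 always suffices, because a link never carries more than its old load plus its new load [12]. This leaves a basic question: *if a short congestion-free schedule exists, with how little overload can we compute an equally short one?*

### 1.1 A Simple Example

Consider three unit flows, red, blue and green, each of which changes its path in one step. Two links $e$ and $e'$ have capacity 2, and all other links have ample capacity. Red and blue move from $e$ to $e'$, while green moves from $e'$ to $e$.

If all three move in the same round, either link may briefly carry three flows, so the congestion is $3/2$. To protect $e$, green must move strictly after red or blue. To protect $e'$, it must move strictly before red or blue. Two rounds are thus no better than one, while the three-round schedule red, green, blue is congestion-free.

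An algorithm can easily enforce the first kind of condition alone, and this is what our greedy algorithm does. The two kinds together are the source of our hardness result for three flows.

### 1.2 Our Contributions

For acyclic flow pairs, we answer the question for every number of rounds and, separately, for every number of flows. Rounds here are *switching rounds*, the rounds in which traffic moves (Section 2). Each factor in the table is attained in polynomial time, and no smaller constant is attainable unless P = NP.

| Benchmark | Rounds allowed | Best factor | Theorems |
|---|---|---|---|
| Best $\ell$-round schedule, $\ell\ge2$ | $\ell$ | $2-\frac1\ell$ | 3, 6 |
| Best $\ell$-round schedule, $\ell\ge2$ | any number | $2-\frac2{\ell+1}$ | 5, 6 |
| Congestion 1 is possible, $k\ge3$ flows | optimal or any number | $2-\frac1{k-1}$ | 12, 13 |
| The same, with unit demands | optimal or any number | $2-\frac1{\lceil k/2\rceil}$ | 12, 13 |

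The first two lower bounds use an unbounded number of unit flows in planar acyclic networks. The last two use exactly $k$ flows in planar networks. In particular, feasibility is NP-hard for three unit flows in a planar network, which answers the question about planar graphs in [1]. To the best of our knowledge, no approximation ratio below 2 was known for general $\ell$ or $k$, and none of the four thresholds was known.

The first algorithm is simple to state. A linear program gives every forwarding decision a distribution over the rounds. If this distribution has mean $m$, the decision is taken at its $\frac{m-1}{\ell-1}$-quantile.

### 1.3 Paper Organization

Section 2 defines the model. Sections 3 and 4 give the algorithms and lower bounds for a given number of rounds. Sections 5 and 6 do the same for a given number of flows. Section 7 discusses related work and the origins of our techniques, and Section 8 concludes.

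## 2 A Formal Model

We use the model of [1] and measure overload as in [12]. Write $[\ell]=\{1,\dots,\ell\}$.

**Definition (Update Flow Network).** An *update flow network* is a directed graph with a source $s$, a terminal $t$, positive integer capacities $c(e)$, and $k$ flows. Flow $i$ has a positive integer demand, an old $(s,t)$-path $F_i^o$ and a new $(s,t)$-path $F_i^u$. The old paths together respect the capacities, and so do the new paths. Throughout the paper, each graph $F_i^o\cup F_i^u$ is acyclic. The network itself may contain cycles.

**Definition (Update Sequence, Congestion).** The *update* $(v,i)$ deactivates the edge of $F_i^o$ leaving $v$ and activates the edge of $F_i^u$ leaving $v$, where these exist. An *update sequence* partitions the updates into ordered rounds. A *state* of round $r$ arises by performing all earlier rounds and any subset of round $r$. We require that in every state each flow has an active $(s,t)$-path, which carries its demand. The *congestion* is the largest ratio of load to capacity over all states and edges. A sequence is *congestion-free* if its congestion is at most 1.

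We recall the block decomposition of [1, 2]. By acyclicity, the common vertices of $F_i^o$ and $F_i^u$ occur in the same order on both paths. Between consecutive common vertices, the paths either use the same edge or form a *block*, which consists of an *old branch* and an internally disjoint *new branch*. The first vertex of a block is its *start*. A *switching round* is a round that updates the start of some block.

Let $\mathcal B$ be the set of blocks, which we assume to be nonempty. A block $b$ has the demand $d(b)$ of its flow, and $d(S)$ is the total demand of a set $S$ of blocks. For an edge $e$, let $O(e)$ and $N(e)$ be the sets of blocks with $e$ on their old and new branch, respectively. These sets are disjoint and together contain at most one block of each flow. Let $z(e)$ be the total demand of the flows that use $e$ on both paths.

**Definition (Schedule).** A *schedule* is a map $\tau:\mathcal B\to\mathbb Z$. Its *length* is the number of values it takes. Put

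$$\mathrm{load}_\tau(e,r)=z(e)+d\big(\{b\in O(e):\tau(b)\ge r\}\big)+d\big(\{b\in N(e):\tau(b)\le r\}\big) \tag{1}$$

and $\mathrm{cong}(\tau)=\max_{e,r}\mathrm{load}_\tau(e,r)/c(e)$. Let $\mathrm{OPT}_\ell$ be the least congestion of a schedule of length at most $\ell$, and $\mathrm{OPT}_\infty$ the least congestion of any schedule.

The maximum over $r$ is attained at a value of $\tau$. We may therefore renumber the values in any order-preserving way.

**Lemma 1.** *An update sequence with $\ell$ switching rounds yields a schedule of length $\ell$ with the same congestion. Conversely, a schedule of length $\ell$ yields an update sequence with the same congestion, $\ell$ switching rounds, and at most $\ell+2$ rounds in total.*

*Proof.* Given a sequence, let $\tau(b)$ be the round that updates the start of $b$. In every state, a flow visits all common vertices of its two paths. It takes the new branch of a block exactly when the start has been updated. So the load of $e$ in round $r$ is at most (1). Equality holds in the state that performs, from round $r$, just the updates of the starts of blocks in $N(e)$.

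Given a schedule, first update the inner vertices of all new branches. Then update the starts in the order given by $\tau$, and finally perform all remaining updates. Every flow has an active path in every state. ∎

Inner vertices of a new branch must be updated in an earlier round than the start, and those of an old branch in a later round [1]. Otherwise some state has a dead end. So both additional rounds are necessary when every branch has an inner vertex, as is the case in all our hard instances.

## 3 Scheduling Algorithms for Few Rounds

This section gives two ways to round one linear program. We may assume $2\le\ell\le|\mathcal B|$. The case $\ell=1$ is trivial, and lowering a larger $\ell$ to $|\mathcal B|$ preserves the optimum and only improves our ratios.

Let $\Delta$ be the set of probability distributions on $[\ell]$. For $P\in\Delta$, write $P[\ge r]$ for the mass on $\{r,\dots,\ell\}$, and similarly for other inequalities. The program $\mathrm{LP}_\ell$ chooses $P_b\in\Delta$ for every block and minimizes $\kappa$ subject to

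$$z(e)+\sum_{b\in O(e)}d(b)P_b[\ge r]+\sum_{b\in N(e)}d(b)P_b[\le r]\le\kappa\,c(e)\qquad\text{for all $e$ and all } r\in[\ell]. \tag{2}$$

Its optimum is at most $\mathrm{OPT}_\ell$. We will bound the load in each round of our schedule by a weighted average of the constraints (2). For $\lambda,P\in\Delta$ define

$$\mathrm{old}(\lambda,P)=\sum_r\lambda(r)P[\ge r],\qquad \mathrm{new}(\lambda,P)=\sum_r\lambda(r)P[\le r].$$

Given $\lambda^1,\dots,\lambda^L\in\Delta$, we call $j\in[L]$ an *$\alpha$-level* of $P$ if

$$\mathrm{old}(\lambda^i,P)\ge\alpha\ \text{ for all } i\le j\qquad\text{and}\qquad\mathrm{new}(\lambda^i,P)\ge\alpha\ \text{ for all } i\ge j.$$

**Lemma 2.** *Let $(P_b)$ and $\kappa$ satisfy (2), and let $0<\alpha\le1$. If $\tau(b)$ is an $\alpha$-level of $P_b$ for every block $b$, then $\mathrm{cong}(\tau)\le\kappa/\alpha$.*

*Proof.* Fix $e$ and $i\in[L]$. A block with $\tau(b)\ge i$ has $\mathrm{old}(\lambda^i,P_b)\ge\alpha$, and a block with $\tau(b)\le i$ has $\mathrm{new}(\lambda^i,P_b)\ge\alpha$. Hence

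$$\alpha\cdot\mathrm{load}_\tau(e,i)\le z(e)+\sum_{b\in O(e)}d(b)\,\mathrm{old}(\lambda^i,P_b)+\sum_{b\in N(e)}d(b)\,\mathrm{new}(\lambda^i,P_b).$$

The right side is the $\lambda^i$-average of the left sides of (2), so it is at most $\kappa\,c(e)$. ∎

### 3.1 Keeping the Number of Rounds

**Algorithm 1. Quantile Rounding**

1. Solve $\mathrm{LP}_\ell$.
2. For each block $b$, compute the mean $m_b$ of $P_b$.
3. Let $\tau(b)$ be the least $j\in[\ell]$ with $P_b[\le j]\ge\frac{m_b-1}{\ell-1}$.

**Theorem 3.** *For acyclic flow pairs and any $\ell\ge2$, Algorithm 1 computes in polynomial time a schedule of length at most $\ell$ with congestion at most $(2-1/\ell)\,\mathrm{OPT}_\ell$.*

*Proof.* For $i\in[\ell]$, let $\lambda^i$ have mass $\frac{\ell}{2\ell-1}$ on $i$ and mass $\frac1{2\ell-1}$ on every other round. We have $\sum_rP_b[\ge r]=m_b$ and $\sum_rP_b[\le r]=\ell+1-m_b$.

For $i\le\tau(b)$ we have $P_b[<i]\le\frac{m_b-1}{\ell-1}$, and therefore

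$$(2\ell-1)\,\mathrm{old}(\lambda^i,P_b)=m_b+(\ell-1)P_b[\ge i]\ge m_b+(\ell-m_b)=\ell.$$

For $i\ge\tau(b)$,

$$(2\ell-1)\,\mathrm{new}(\lambda^i,P_b)=\ell+1-m_b+(\ell-1)P_b[\le i]\ge\ell.$$

So $\tau(b)$ is an $\frac\ell{2\ell-1}$-level of $P_b$, and Lemma 2 applies. ∎

Suppose the shortest congestion-free schedule has unknown length $\ell^*$. Using the least $\ell$ for which $\mathrm{LP}_\ell$ has value at most 1, we obtain length at most $\ell^*$ and congestion at most $2-1/\ell^*$.

The algorithm can also respect a budget of $\ell$ rounds *in total*. Require $P_b(1)=0$ if the new branch of $b$ has an inner vertex, and $P_b(\ell)=0$ if its old branch has one. Since $\tau(b)$ always lies in the support of $P_b$, the inner vertices can then be updated in rounds 1 and $\ell$. The result is within a factor $2-1/\ell$ of the best update sequence with at most $\ell$ rounds, if one exists.

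### 3.2 Using Additional Rounds

With more rounds, the weights can move gradually from round 1 to round $\ell$.

**Lemma 4.** *Let $\alpha=\frac{\ell+1}{2\ell}$. There are distributions $\mu_\theta\in\Delta$, for $\theta\in[-1,1]$, such that for every $P\in\Delta$:*

1. *$\mathrm{old}(\mu_{-1},P)=\mathrm{new}(\mu_1,P)=1$;*
2. *$\mathrm{old}(\mu_\theta,P)$ is nonincreasing in $\theta$, $\mathrm{new}(\mu_\theta,P)$ is nondecreasing, and both are 8-Lipschitz;*
3. *for every $\theta$, at least one of $\mathrm{old}(\mu_\theta,P)$ and $\mathrm{new}(\mu_\theta,P)$ is at least $\alpha$.*

*Proof.* Put $\beta=1-\alpha$, so that $\alpha-\beta=1/\ell$ and $\alpha/\beta=1+\frac2{\ell-1}$. For $y\in[1,\alpha/\beta]$ define $h_0(y)=0$ and

$$h_n(y)=(\alpha-\beta y)(1+y+\dots+y^{n-1}).$$

Then $0=h_0\le h_1\le\dots\le h_\ell$ and $h_{n+1}=\alpha-\beta y+yh_n$. For $1\le n\le\ell$,

$$h_n'(y)=\frac1\ell\sum_{i=1}^{n-1}iy^{i-1}-\beta ny^{n-1}\le\frac{n(n-1)-n(\ell-1)}{2\ell}\,y^{n-1}\le0.$$

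In particular $h_\ell(y)\le h_\ell(1)=1$. Also $h_n'(y)\ge-\beta\ell y^{\ell-1}\ge-4(\ell-1)$, because $y^{\ell-1}\le\exp(2)<8$.

For $\theta\le0$, set $y=1-\frac{2\theta}{\ell-1}$ and define $\mu_\theta$ by its tails:

$$\mu_\theta[>i]=h_{\ell-i}(y)\qquad(i\in[\ell]).$$

Then $\mu_{-1}$ is concentrated on round 1, and $\mu_0$ is uniform. For $\theta\ge0$, let $\mu_\theta(r)=\mu_{-\theta}(\ell+1-r)$. This gives property 1. By the bounds on $h_n'$, every tail $\mu_\theta[>i]$ is nondecreasing and 8-Lipschitz in $\theta$. Property 2 follows from

$$\mathrm{old}(\mu_\theta,P)=1-\sum_iP(i)\,\mu_\theta[>i],\qquad\mathrm{new}(\mu_\theta,P)=\sum_iP(i)\,\mu_\theta[>i-1].$$

For $\theta\le0$ we have $\mu_\theta[>i-1]\ge h_{\ell-i+1}(y)$. This is an equality for $i\ge2$, and for $i=1$ it says $h_\ell\le1$. The recurrence gives

$$\mathrm{new}(\mu_\theta,P)\ge\alpha-\beta y+y\big(1-\mathrm{old}(\mu_\theta,P)\big)=\alpha+y\big(\alpha-\mathrm{old}(\mu_\theta,P)\big).$$

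This proves property 3 for $\theta\le0$. Reversing the order of the rounds exchanges old and new, which proves it for $\theta\ge0$. ∎

**Algorithm 2. Sliding Rounding with $L$ Rounds**

1. Solve $\mathrm{LP}_\ell$, and let $\lambda^j$ denote $\mu_{-1+2j/L}$.
2. For each block $b$, find by binary search the least $j\in[L]$ with $\mathrm{new}(\lambda^j,P_b)\ge\frac{\ell+1}{2\ell}$. Set $\tau(b)=j$.

**Theorem 5.** *For acyclic flow pairs and any $\ell\ge2$, a schedule with congestion at most $\big(2-\frac2{\ell+1}\big)\mathrm{OPT}_\ell$ can be computed in polynomial time. For every $L\ge64$, the ratio $2-\frac2{\ell+1}+\frac{128}L$ can be achieved with length at most $L$.*

*Proof.* Let $\alpha=\frac{\ell+1}{2\ell}$. The index $j=\tau(b)$ exists by property 1. We have $\mathrm{old}(\lambda^{j-1},P_b)\ge\alpha$, by property 1 if $j=1$ and by property 3 otherwise. By property 2, $j$ is an $(\alpha-16/L)$-level of $P_b$. For $L\ge64$, Lemma 2 gives the ratio

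$$\frac1{\alpha-16/L}\le\frac1\alpha+\frac{128}L.$$

Since $\mathrm{OPT}_\ell\le2$, the difference $\mathrm{cong}(\tau)-\mathrm{OPT}_\ell/\alpha$ is at most $256/L$. It is also a rational number with denominator at most $(\ell+1)c_{\max}^2$, where $c_{\max}$ is the largest capacity. For $L=257(\ell+1)c_{\max}^2$ it is therefore not positive. The running time is polynomial in the input size and $\log L$, and at most $|\mathcal B|$ rounds are nonempty. ∎

## 4 NP-hardness for Few Rounds

This section shows that both ratios are optimal.

**Theorem 6.** *Fix $\ell\ge2$ and $0<\varepsilon<1/3$. On planar acyclic networks with an unbounded number of unit flows, it is NP-hard to distinguish*

- *(a) $\mathrm{OPT}_\ell\le1$ from $\mathrm{OPT}_\ell\ge2-\frac1\ell-\varepsilon$;*
- *(b) $\mathrm{OPT}_\ell\le1$ from $\mathrm{OPT}_\infty\ge2-\frac2{\ell+1}-\varepsilon$.*

We reduce from Label Cover. An instance is a bipartite graph with an alphabet $\Sigma$ and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge from a left vertex $u$ to a right vertex $v$. A labeling $\sigma$ of the vertices satisfies this edge if $\pi_{uv}(\sigma(u))=\sigma(v)$.

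**Theorem 7 ([3, 19]).** *For every $\delta>0$ there is an $n$ such that, for $|\Sigma|=n$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies less than a $\delta$ fraction.*

Both of our reductions use the following standard encoding. Given a finite set $D$ of integers, take all pairs $(w,x)$ with $w$ a vertex and $x\in D^\Sigma$. For every edge $uv$ and every $y\in D^\Sigma$, identify $(v,y)$ with $(u,y\circ\pi_{uv})$. Call the resulting equivalence classes *cells over $D$*.

A labeling $\sigma$ that satisfies all edges gives the cell of $(w,x)$ the well-defined value $x(\sigma(w))$. Conversely, any function $f$ on the cells gives functions $f_w$ on $D^\Sigma$ with

$$f_v(y)=f_u(y\circ\pi_{uv}). \tag{3}$$

### 4.1 The Limit of Rounding

We first show that the weights in the proof of Theorem 3 cannot be improved.

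**Lemma 8.** *Let $\lambda^1,\dots,\lambda^\ell\in\Delta$. If every $P\in\Delta$ has an $\alpha$-level, then $\alpha\le\frac\ell{2\ell-1}$.*

*Proof.* Suppose $\alpha>\frac\ell{2\ell-1}$. For $0\le j\le\ell$, let $D_j\in\Delta$ have mass $j/\ell$ on $j$ and mass $1-j/\ell$ on $j+1$.

Every $P$ satisfies $\mathrm{old}(\lambda^1,P)\ge\alpha$ and $\mathrm{new}(\lambda^\ell,P)\ge\alpha$. So there is a least $j\in[\ell]$ with $\mathrm{new}(\lambda^j,D_j)\ge\alpha$. By minimality, every $\alpha$-level of $D_{j-1}$ is at least $j$. Writing $\lambda=\lambda^j$, we obtain

$$\begin{aligned}\mathrm{old}(\lambda,D_{j-1})&=\lambda[<j]+\tfrac{\ell-j+1}\ell\,\lambda(j)\ge\alpha,\\ \mathrm{new}(\lambda,D_j)&=\lambda[>j]+\tfrac j\ell\,\lambda(j)\ge\alpha.\end{aligned} \tag{4}$$

Adding these gives $1+\lambda(j)/\ell\ge2\alpha$, so $\lambda(j)>\frac\ell{2\ell-1}>\frac12$. If $j=1$ or $j=\ell$, one inequality in (4) reads $\alpha\le1-\frac{\ell-1}\ell\lambda(j)$. The right side is less than $\frac\ell{2\ell-1}$, a contradiction. Hence $1<j<\ell$.

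For $\gamma\in[0,1]$, put $\omega=\gamma(j-1)+(1-\gamma)(\ell-j)$. Let $U_\gamma\in\Delta$ have mass $\gamma/\omega$ on each round before $j$ and mass $(1-\gamma)/\omega$ on each round after $j$. Since $U_\gamma$ has an $\alpha$-level, the closed sets

$$\{\gamma:\mathrm{old}(\lambda,U_\gamma)\ge\alpha\}\qquad\text{and}\qquad\{\gamma:\mathrm{new}(\lambda,U_\gamma)\ge\alpha\}$$

cover $[0,1]$. The first omits 1, because $\mathrm{old}(\lambda,U_1)\le\lambda[<j]<\frac12$. The second omits 0 for the symmetric reason. Both are therefore nonempty, and since $[0,1]$ is connected they share a point $\gamma$.

For this $\gamma$, put $m=\ell-\omega-\gamma$ and $m'=\ell-\omega-(1-\gamma)$. Both are positive, as $\omega\le\ell-2$. We claim that for every $r\in[\ell]$,

$$m\,D_{j-1}[\ge r]+m'D_j[\le r]+\omega\,U_\gamma[\ge r]+\omega\,U_\gamma[\le r]=\ell. \tag{5}$$

For $r<j$ the left side is $m+\omega+\gamma=\ell$. For $r>j$ it is $m'+\omega+1-\gamma=\ell$. For $r=j$, use $\gamma(\ell-j+1)+(1-\gamma)j=\ell-\omega$ to get

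$$\frac{m(\ell-j+1)+m'j}\ell+\omega=\frac{(\ell-\omega)(\ell+1)-(\ell-\omega)}\ell+\omega=\ell.$$

Averaging (5) with weights $\lambda$ gives $\ell\ge\alpha(m+m'+2\omega)=\alpha(2\ell-1)$, a contradiction. ∎

### 4.2 The Reduction

Let $\alpha_0=\frac\ell{2\ell-1}$ in case (a) and $\alpha_0=\frac{\ell+1}{2\ell}$ in case (b). Choose $0<\xi<1/2$ with $1/(\alpha_0+4\xi)\ge1/\alpha_0-\varepsilon$. Put

$$\alpha=\alpha_0+2\xi,\qquad\delta=\xi^3/\ell^3,$$

and take $n$ from Theorem 7. Fix an integer $K\ge2\ell^n/\xi$ and put $C=\lceil(\alpha+\xi)K\rceil$. Then $C\le(\alpha_0+4\xi)K$, so $K/C\ge1/\alpha_0-\varepsilon$. All these numbers are constants. The network is built as follows.

1. **Flows.** Each cell over $[\ell]$ receives $2K$ unit flows. Each flow will consist of one block.

2. **Tests.** A *test* consists of Label Cover vertices $w,w'$, possibly equal, and vectors $x_1,\dots,x_p,y_1,\dots,y_q\in[\ell]^\Sigma$ with $p+q=K$. Repetitions are allowed. We require
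$$|\{i:x_i(a)\ge r\}|+|\{i:y_i(a')\le r\}|\le C \tag{6}$$
for all $r\in[\ell]$ and all *admissible* pairs $(a,a')\in\Sigma^2$. If $w\ne w'$, all pairs are admissible. If $w=w'$, only the pairs with $a=a'$ are.

3. **Critical edges.** For each test, consider every way to choose $K$ distinct flows, one from the cell of each $(w,x_i)$ and one from the cell of each $(w',y_i)$. Each choice receives its own edge $e$ of capacity $C$, with new endpoints. The flows chosen for the $x_i$ will form $O(e)$, and those chosen for the $y_i$ will form $N(e)$. Call these edges $e_1,\dots,e_M$.

4. **Paths.** Add an upper path $s,v_0^+,\dots,v_M^+,t$ and a lower path $s,v_0^-,\dots,v_M^-,t$. Add edges from $v_{i-1}^\pm$ to the tail of $e_i$ and from the head of $e_i$ to $v_i^\pm$. The old path of a flow follows the upper path, with a detour through $e_i$ whenever the flow belongs to $O(e_i)$. Its new path follows the lower path, with a detour through $e_i$ whenever it belongs to $N(e_i)$.

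5. **Other capacities.** Every noncritical edge has capacity equal to the number of flows.

The network has polynomial size and is acyclic. Drawing the critical edges between the two paths shows that it is planar. The two paths of each flow meet only in $s$ and $t$. Taking $r=1$ and $r=\ell$ in (6) shows that the old and new routings respect the capacities.

For the next three lemmas, let $\tau$ be a schedule with $\mathrm{cong}(\tau)<K/C$. In case (a), assume that its values lie in $[\ell]$. Sort the $2K$ flows of each cell by $\tau$, and let $f$ assign to the cell the round of its $K$-th flow.

A *$j$-certificate* for a vertex $w$ is a distribution $\Lambda$ on $\Sigma\times[\ell]$ such that for every $x\in[\ell]^\Sigma$,

$$\begin{aligned}f_w(x)\ge j\ &\Longrightarrow\ \Lambda\{(a,r):x(a)\ge r\}\ge\alpha,\\ f_w(x)\le j\ &\Longrightarrow\ \Lambda\{(a,r):x(a)\le r\}\ge\alpha.\end{aligned} \tag{7}$$

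**Lemma 9.** *Let $w,w'$ be vertices and $j$ an integer. Let $\mu$ and $\nu$ be nonnegative measures on $\{x:f_w(x)\ge j\}$ and $\{y:f_{w'}(y)\le j\}$ whose masses add up to 1. Then there are $r\in[\ell]$ and an admissible pair $(a,a')$ with*

$$\mu\{x:x(a)\ge r\}+\nu\{y:y(a')\le r\}\ge\alpha.$$

*Consequently, every vertex has a $j$-certificate for every $j$.*

*Proof.* Suppose not. Round each of the at most $2\ell^n$ numbers $K\mu(x)$ and $K\nu(y)$ up or down, keeping their sum equal to $K$. Use the results as multiplicities of the vectors. The left side of (6) is then at most $\alpha K+2\ell^n\le C$, so we have a test.

Choose the flows for the $x_i$ among the last $K$ flows of their cells, and those for the $y_i$ among the first $K$. They can all be chosen distinct. The former have $\tau\ge j$ and the latter have $\tau\le j$. The corresponding critical edge has load $K$ in round $j$, which contradicts $\mathrm{cong}(\tau)<K/C$.

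Now let $w=w'$. The first statement says that every convex combination of the inequalities required in (7) is satisfied by some point mass $\Lambda$. By the minimax theorem, a single distribution satisfies them all. ∎

In case (b) the schedule can be arbitrarily long. We find one round at which all vertices can be examined.

**Lemma 10.** *In case (b), there is an integer $j^*$ such that, for every vertex $w$ and uniformly random $x\in[\ell]^\Sigma$, both $f_w(x)\ge j^*$ and $f_w(x)\le j^*$ have probability at least $\xi$.*

*Proof.* The integers with this property for a single vertex $w$ form an interval $I_w$, which contains a median of $f_w$. It suffices to show that these intervals intersect pairwise.

Suppose $j=\max I_{w'}<\min I_w$. Then $\Pr[f_{w'}\ge j+1]<\xi$ and $\Pr[f_w\le j]<\xi$. So the events $f_w\ge j$ and $f_{w'}\le j$ both have probability above $1-\xi$. Conditioning on such an event raises any probability by at most $\xi$. Let $\mu$ and $\nu$ be uniform on these two events, with mass $1/2$ each. For all $r,a,a'$, the sum in Lemma 9 is at most

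$$\frac12\Big(\frac{\ell-r+1}\ell+\xi\Big)+\frac12\Big(\frac r\ell+\xi\Big)=\alpha_0+\xi<\alpha,$$

a contradiction. ∎

Put $J=[\ell]$ in case (a) and $J=\{j^*\}$ in case (b). Choose a $j$-certificate $\Lambda^j$ for $w$ for each $j\in J$, and average their marginals on $\Sigma$. Call any distribution obtained in this way a *profile* of $w$.

The set $Q_w$ of profiles is nonempty, compact and convex. By (3), the map $(a,r)\mapsto(\pi_{uv}(a),r)$ turns a $j$-certificate for $u$ into one for $v$. So the image $\pi_{uv}(p)$ of any $p\in Q_u$ lies in $Q_v$.

**Lemma 11.** *Every profile $p$ satisfies $\|p\|_2^2\ge\delta$.*

*Proof.* Suppose $p\in Q_w$ has $\|p\|_2^2<\delta$. Let $p^j$ and $\lambda^j$ be the marginals of the underlying certificate $\Lambda^j$ on $\Sigma$ and $[\ell]$. Then $p^j\le\ell p$ entrywise.

Fix $P\in\Delta$ and draw the coordinates of $x$ independently from $P$. The random variables

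$$\Lambda^j\{(a,r):x(a)\ge r\}\qquad\text{and}\qquad\Lambda^j\{(a,r):x(a)\le r\}$$

have means $\mathrm{old}(\lambda^j,P)$ and $\mathrm{new}(\lambda^j,P)$. Each is a sum over $a$ of independent terms in $[0,p^j(a)]$, so its variance is at most $\|p^j\|_2^2/4\le\ell^2\delta/4$.

Call $x$ *typical* if all these variables, of which there are at most $2\ell$, are within $\xi$ of their means. By Chebyshev's inequality, $x$ is atypical with probability at most $\ell^3\delta/(2\xi^2)=\xi/2$.

In case (a), take a typical $x$. By (7), $f_w(x)$ is an $(\alpha-\xi)$-level of $P$ for $\lambda^1,\dots,\lambda^\ell$. Since $P$ was arbitrary and $\alpha-\xi>\frac\ell{2\ell-1}$, this contradicts Lemma 8.

In case (b), let $P$ be uniform. By Lemma 10, some typical vector has $f_w\ge j^*$ and some typical vector has $f_w\le j^*$. By (7), $\mathrm{old}(\lambda^{j^*},P)$ and $\mathrm{new}(\lambda^{j^*},P)$ are both at least $\alpha-\xi>\frac{\ell+1}{2\ell}$. But their sum is $\frac{\ell+1}\ell$, because $P$ is uniform. ∎

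*Proof of Theorem 6.* Suppose a labeling $\sigma$ satisfies all edges. Schedule the flows of the cell of $(w,x)$ in round $x(\sigma(w))$. By (6), no edge is overloaded, so $\mathrm{OPT}_\ell\le1$.

Conversely, suppose a schedule $\tau$ as above exists. Let $p_w$ be the point of $Q_w$ of least Euclidean norm. By convexity, $\langle p,p_w\rangle\ge\|p_w\|_2^2$ for every $p\in Q_w$. Label each vertex $w$ independently according to $p_w$. Since $\pi_{uv}(p_u)\in Q_v$, the edge $uv$ is satisfied with probability

$$\langle\pi_{uv}(p_u),p_v\rangle\ge\|p_v\|_2^2\ge\delta.$$

So some labeling satisfies at least a $\delta$ fraction of the edges. Negative instances of Label Cover therefore give $\mathrm{OPT}_\ell\ge K/C$ in case (a) and $\mathrm{OPT}_\infty\ge K/C$ in case (b). Since $K/C\ge1/\alpha_0-\varepsilon$, the theorem follows. ∎

## 5 A Fast Scheduling Algorithm for Few Flows

We now bound the number of flows. At the beginning of a round, call an unswitched block $b$ *ready* if every edge $e$ of its new branch satisfies

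$$z(e)+d(b)+d\big(\{b'\in O(e):b'\text{ is not yet switched}\}\big)\le c(e).$$

This condition ignores all other blocks that move onto $e$. For two flows, the following algorithm is the dependency-graph algorithm of [1].

**Algorithm 3. Greedy $k$-Flow Update**

While unswitched blocks remain:

1. If no block is ready, report that no congestion-free schedule exists.
2. Otherwise, switch all ready blocks in the next round.

**Theorem 12.** *Suppose a network with $k\ge2$ acyclic flow pairs has a congestion-free schedule of length $\ell$. Then Algorithm 3 returns a schedule of length at most $\ell$ with congestion at most $2-\frac1{k-1}$. For unit demands the congestion is at most $2-\frac1{\lceil k/2\rceil}$. After sorting the demands, the running time is linear in the total length of the paths.*

*Proof.* Let $\tau^*$ be a congestion-free schedule of length $\ell$. In any round, let $r$ be the least value of $\tau^*$ on the unswitched blocks. Every unswitched block with $\tau^*(b)=r$ is ready, because the left side of its readiness condition is at most $\mathrm{load}_{\tau^*}(e,r)$. So the algorithm finishes within $\ell$ rounds.

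Let $\tau$ be its output. Fix $e$ and $r$, and put

$$S=\{b\in O(e):\tau(b)\ge r\},\qquad T=\{b\in N(e):\tau(b)\le r\}.$$

If either set is empty, the load is at most the old or the new load of $e$. Otherwise $|T|\le k-1$. Let $b\in T$ have the largest demand. When $b$ was found ready, all of $S$ was unswitched, so $z(e)+d(S)+d(b)\le c(e)$. Also $z(e)+d(T)\le c(e)$. Hence

$$\mathrm{load}_\tau(e,r)\le c(e)+\Big(1-\frac1{|T|}\Big)d(T)\le\Big(2-\frac1{k-1}\Big)c(e).$$

For unit demands, put $g=\lceil k/2\rceil$ and $h=\max(|S|+1,|T|)$. The same two inequalities give $z(e)+h\le c(e)$. If $h\le g$, then $|S|+|T|\le2h-1\le(2-1/g)h$. If $h\ge g+1$, then $|S|+|T|\le2g\le(2-1/g)h$. In both cases the load is at most $(2-1/g)c(e)$.

For the running time, each edge stores its remaining old load and a pointer into $N(e)$, sorted by increasing demand. Each block counts the edges that still hold it back. Every incidence between a block and an edge is handled a constant number of times. ∎

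## 6 NP-hardness for Three or More Flows

The bounds of Theorem 12 are exact, even for algorithms that may use any number of rounds.

**Theorem 13.** *For every $k\ge3$ there is a constant $\ell_k$ with the following property. On planar networks with $k$ acyclic flow pairs, it is NP-hard to distinguish $\mathrm{OPT}_{\ell_k}\le1$ from $\mathrm{OPT}_\infty\ge2-\frac1{k-1}$. With unit demands, it is NP-hard to distinguish $\mathrm{OPT}_{\ell_k}\le1$ from $\mathrm{OPT}_\infty\ge2-\frac1{\lceil k/2\rceil}$.*

The reduction passes through an ordering problem. Fix $g\ge2$. A constraint "*$y$ follows $x_1,\dots,x_g$*" involves variables that need not be distinct. An integer assignment $f$ satisfies it

- *strongly* if $f(x_i)<f(y)$ for at least $g-1$ indices $i$;
- *weakly* if $f(x_i)<f(y)$ for at least one index $i$.

A constraint "*$y$ precedes $x_1,\dots,x_g$*" is defined by reversing the inequalities.

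**Lemma 14.** *For every $g\ge2$ there is an $H$ such that it is NP-hard to distinguish systems of these constraints that have a strong solution with values in $\{-H,\dots,H\}$ from systems that have no weak solution in the integers.*

*Proof.* Apply Theorem 7 with $\delta=1/g^2$, and put $H=2n+2$ and $D=\{-H,\dots,H\}$. The variables are the cells over $D$. For every vertex $w$ and all $y,x_1,\dots,x_g\in D^\Sigma$, impose each of the two constraints on the corresponding cells if the vectors satisfy it strongly in every coordinate. A labeling that satisfies all edges gives a strong solution.

Let $f$ be a weak solution. Taking all $x_i$ equal shows that $f_w(x)<f_w(y)$ whenever $x<y$ in every coordinate.

For $S\subseteq\Sigma$ and $0\le i\le n$, let $x^{S,i}$ equal $-i$ on $S$ and $H-i$ elsewhere. Thus $x^{\Sigma,0}$ is the zero vector $\mathbf 0$. Suppose $i<n$ and $S$ contains distinct labels $a_1,\dots,a_g$. In each coordinate, at least $g-1$ of the vectors $x^{S\setminus\{a_j\},\,i+1}$ are smaller than $x^{S,i}$. So one of them has a smaller value under $f_w$.

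Starting from $\mathbf 0$ and repeating this step, we find a nonempty set $S_w$ of fewer than $g$ labels, and an $i_w\le n$, such that

$$f_w(x^{S_w,i_w})\le f_w(\mathbf 0).$$

In the same way, the reversed constraints give a nonempty set $T_w$ of fewer than $g$ labels, and an $i'_w\le n$, such that

$$f_w(-x^{T_w,i'_w})\ge f_w(\mathbf 0).$$

Suppose an edge $uv$ has $\pi_{uv}(S_u)\cap T_v=\emptyset$. Let $y$ equal $n+1$ on $T_v$ and $-(n+1)$ elsewhere. Then $y>-x^{T_v,i'_v}$ and $y\circ\pi_{uv}<x^{S_u,i_u}$ in every coordinate. By (3),

$$f_v(\mathbf 0)<f_v(y)=f_u(y\circ\pi_{uv})<f_u(\mathbf 0)=f_v(\mathbf 0),$$

a contradiction. Hence choosing left labels uniformly from $S_u$ and right labels uniformly from $T_v$ satisfies each edge with probability at least $1/g^2$. ∎

Next we show that planarity is no restriction. A *pattern* lists $k$ flows with demands, abstract blocks that each belong to a flow, and critical edges $e_1,\dots,e_M$. Each $e_i$ comes with disjoint sets of blocks $O(e_i)$ and $N(e_i)$, and a capacity at least $\max\{d(O(e_i)),d(N(e_i))\}$. The blocks in $O(e_i)\cup N(e_i)$ must belong to distinct flows.

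**Lemma 15.** *Every pattern can be realized in polynomial time by a planar network with $k$ acyclic flow pairs, in which no noncritical edge can be overloaded.*

*Proof.* A flow without blocks receives a dummy block on no critical edge. We first draw each flow separately. A *row* is a segment from $(0,h)$ to $(2M+1,h)$, directed to the right. Rows are placed at heights $h=1,2,\dots$, block by block.

Block $b$ first receives one row for each $e_i$ with $b\in O(e_i)$, plus a spare row. It then receives one row for each $e_i$ with $b\in N(e_i)$, plus a spare row. Within each of these two groups, join the right end of each row to the left end of the next. This gives two zigzag paths.

Place the start of $b$ at $x=-1$, level with its lowest row, and join it to the first point of each zigzag. Place the end of $b$ at $x=2M+2$, level with its highest row, and join the last point of each zigzag to it. Join the end of each block to the start of the next. Finally join $s=(-2,1)$ to the first start, and the last end to $t=(2M+3,1)$. All joins are straight segments. The result is a crossing-free drawing of an acyclic flow pair with the required blocks.

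The flow has at most one row for each $e_i$. Let $\varphi$ equal the height of that row on $[2i-1,2i]$, or 0 if there is no such row. Let $\varphi$ vanish at all other integers, and interpolate linearly between consecutive integers. Apply the homeomorphism $(x,y)\mapsto(x,y-\varphi(x))$, which fixes $s$ and $t$. If the flow has a row for $e_i$, the correct branch now traverses the segment $[2i-1,2i]\times\{0\}$ from left to right. Otherwise the drawing avoids this segment.

Superimpose the $k$ drawings. Cutting them at integer $x$-coordinates gives polynomially many straight pieces, any two of which coincide or share at most one point. Put a vertex at every endpoint and every crossing of pieces. The resulting network is planar; a segment used in both directions becomes two antiparallel edges. Each flow pair has only been subdivided, so it keeps its blocks and remains acyclic. The segment $[2i-1,2i]\times\{0\}$ is the edge $e_i$. Give every other edge capacity equal to the total demand. ∎

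*Proof of Theorem 13.* In the *unit case*, let $g=\lceil k/2\rceil$. In the *weighted case*, let $g=k-1$, give flows $1,\dots,g$ demand 1, and give flow $k$ demand $g-1$. For $k=3$ the two bounds coincide, so we may assume $k\ge4$ in the weighted case. Thus flows 1, 2 and 3 always have demand 1. We turn a system from Lemma 14 into a pattern.

1. **Variables.** Each variable becomes a block of flow 1.

2. **Arrows.** An arrow $b\Rightarrow b'$ joins two blocks of demand 1. It consists of a new middle block $b''$ and two critical edges of capacity 1, with $(O,N)=(\{b\},\{b''\})$ and $(O,N)=(\{b''\},\{b'\})$. The block $b''$ belongs to a flow in $\{1,2,3\}$ that contains neither $b$ nor $b'$. These edges are not overloaded if $\tau(b)<\tau(b'')<\tau(b')$. Otherwise one of them has congestion 2.

3. **"$y$ follows $x_1,\dots,x_g$".** Add blocks $a_1,\dots,a_g$ of flows $1,\dots,g$, with arrows $x_i\Rightarrow a_i$.
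   - In the unit case, add blocks $b_1,\dots,b_{g-1}$ of flows $g+1,\dots,2g-1$, with arrows $b_j\Rightarrow y$. Add a critical edge of capacity $g$ with $(O,N)=(\{a_1,\dots,a_g\},\{b_1,\dots,b_{g-1}\})$.
   - In the weighted case, add a block $b_0$ of flow $k$. Add blocks $b_1,\dots,b_g$ of flows $1,\dots,g$, with arrows $b_j\Rightarrow y$ for $j\ge1$. Add two critical edges of capacity $g$, with $(O,N)=(\{a_1,\dots,a_g\},\{b_0\})$ and $(O,N)=(\{b_0\},\{b_1,\dots,b_g\})$.

4. **"$y$ precedes $x_1,\dots,x_g$".** Use the same gadget with $O$ and $N$ exchanged on every critical edge, including those of the arrows.

Realize this pattern by Lemma 15. Gadget 4 is gadget 3 with time reversed, so we analyze gadget 3.

Suppose $f$ is a strong solution with values in $\{-H,\dots,H\}$. Put $\tau(x)=6f(x)$ for every variable, and

$$\tau(a_i)=6f(x_i)+2,\qquad\tau(b_0)=6f(y)-3,\qquad\tau(b_j)=6f(y)-2\quad(j\ge1).$$

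In gadget 4 the offsets have the opposite sign. Each middle block takes the round between the ends of its arrow.

At least $g-1$ of the $a_i$ switch by round $6f(y)-4$. Up to that round, the edge with $O=\{a_1,\dots,a_g\}$ carries only old load, which is at most $g$. Afterwards it carries at most $1+(g-1)=g$. In the weighted case, $b_0$ switches strictly before $b_1,\dots,b_g$, so the second edge also carries at most $g$. The schedule is congestion-free and has length at most $12H+7$.

Conversely, suppose $\mathrm{cong}(\tau)<2-1/g$. Then $\tau$ increases strictly along every arrow. On each critical edge of capacity $g$, the blocks of $O\cup N$ have total demand $2g-1$. Hence $\min_O\tau<\max_N\tau$, since otherwise all of them load the edge in round $\max_N\tau$. In both cases we obtain indices $i$ and $j\ge1$ with

$$\tau(x_i)<\tau(a_i)<\tau(b_j)<\tau(y).$$

So $\tau$ restricts to a weak solution. The theorem follows from Lemma 14, with $\ell_k$ the larger of the values $12H+7$ in the two cases. ∎

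## 7 Related Work

Foerster, Schmid and Vissicchio [10] survey consistent network updates. One line of work minimizes rounds subject to loop freedom alone, from Ludwig, Marcinkowski and Schmid [16] to recent hardness results for routing trees [9]. Loops cannot arise for acyclic pairs, so the difficulty studied here comes entirely from capacities.

Blocks were introduced by Amiri, Dudycz, Schmid and Wiederrecht [2], who proved that feasibility on acyclic networks is fixed-parameter tractable in $k$. They also proved NP-hardness for two unit flows with unit capacities when pairs may contain cycles. Acyclicity of the pairs therefore cannot be dropped from Theorem 12 unless P = NP. Our model, the substance of Lemma 1, and the case $k=2$ of Theorem 12 come from [1]. Ceylan et al. [8] proved NP-hardness for three acyclic pairs and fixed-parameter tractability in $k$ and the treewidth. Theorem 13 strengthens their hardness result to planar networks and to the optimal gap for each $k$.

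Henzinger, Paz, Pourdamghani and Schmid [12] introduced the tradeoff between capacity augmentation and speed. They observed the factor 2 and proved that deciding whether augmentation $2-\varepsilon$ suffices is NP-hard. That statement concerns a decision at one threshold and does not determine an approximation ratio.

Linear programs over rounds were used for splittable flows by Hong et al. [13]. Zheng et al. [20] applied randomized rounding to transient congestion. Jin et al. [14] schedule tagged flows, which can switch their whole path at once. If each flow switches once in this way, (1) holds with one block per flow for arbitrary paths. Theorems 3, 5 and 6 therefore apply to that setting too.

Several of our techniques have known origins.

- Rounding a time-indexed program at job-dependent quantiles is familiar from machine scheduling [11].
- Algorithm 3 is an earliest-start procedure of the kind used for AND/OR precedence constraints [17].
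- The cells are long codes [7], used as in the theory of promise constraint satisfaction [6].
- Lemma 14 adapts the argument of Austrin, Guruswami and Håstad for $(2+\varepsilon)$-SAT [4] to strict orders, where each step costs one unit of time.
- Turning a solution with no influential coordinate into a rounding rule, as in Lemma 11, follows the approach that Kumar et al. [15] used under the Unique Games Conjecture. Banakh and Kozik [5] decode labels from the weights of linear threshold functions.
- Lemma 15 is in the spirit of drawing planar graphs at prescribed positions [18].

## 8 Conclusion and Future Work

For acyclic flow pairs, and assuming P ≠ NP, we determined the overload that efficient rerouting requires as a function of the number of switching rounds and as a function of the number of flows. Additional rounds help in the first setting, where they lower the ratio from $2-1/\ell$ to $2-2/(\ell+1)$. They do not help in the second.

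Two questions remain open. We do not know the exact ratio when the benchmark has $\ell$ rounds and the algorithm may use a fixed number $L>\ell$. Theorems 5 and 6 only place it within $O(1/L)$ of $2-2/(\ell+1)$. We also do not know the threshold when $k$ and $\ell$ are both small, since each of our lower bounds lets the other parameter be large.
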